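# Sharp Dependence on the Safeguard in Adaptive Regularization with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Bonniot de Ruisselet and Orban (2019) tolerates a relative gradient error $1/\sigma_k$, where the regularization parameter $\sigma_k$ stays above a safeguard $\sigma_{\min}$. We determine how its worst case depends on a small safeguard, assuming that errors are adversarial, the whole tolerance is granted, and $\sigma_k$ is taken as small as allowed after each success. On strictly convex quadratics in a fixed dimension $n\ge2$, the optimal constant in the $O(\epsilon^{-1})$ bound grows like $\sigma_{\min}^{-n}$, and we compute its leading term. If the dimension is free, the optimal exponent of $1/\epsilon$ on quadratics tends to two with vanishing $\sigma_{\min}$. Without a safeguard, the method can fail on $f(x)=x^2$. The main tool is an exact bound, for every dimension and descent constant, on how far a strong descent sequence can drift from the minimizer of a strictly convex quadratic.

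## 1 Introduction

Our subject is the unconstrained problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x), \tag{1}$$

in which values of $f$ are exact, while a request for the gradient with tolerance $\omega>0$ returns some vector $g$ such that

$$\|g-\nabla f(x)\|\le\omega\|g\|. \tag{2}$$

Bonniot de Ruisselet and Orban (2019) solve (1) by quadratic regularization with $\omega_k\le1/\sigma_k$. If $\Delta$ bounds the initial optimality gap, they show that at most $\kappa_s\Delta/\epsilon^2$ successful iterations produce $\|\nabla f(x)\|\le\epsilon$, where

$$\kappa_s=\frac{(1+\sigma_{\max})^2}{\eta_1\sigma_{\min}},$$

$\eta_1$ is the acceptance threshold, and $\sigma_{\min}\le\sigma_k\le\sigma_{\max}$. With exact gradients, the factor $1/\sigma_{\min}$ is unnecessary, and convex quadratics take $O(1/\epsilon)$ iterations uniformly in the dimension. We show that neither improvement survives the errors.

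Our lower bounds concern the implementation in Assumption 3, and items 1–3 assume $\sigma_{\min}\sigma_{\max}\le1$.

1. On strictly convex quadratics in fixed dimension $n\ge2$, started within distance $R$ of the minimizer, the worst-case number of successful iterations is
$$(1+O(\sigma_{\min}))\,\frac{R}{\sqrt{\mathrm e}\,(\eta_1\sigma_{\min})^{n}\,\epsilon}$$
for all sufficiently small $\epsilon$ (Theorem 2).
2. On such quadratics in unrestricted dimension, the optimal exponent of $1/\epsilon$ is $2-4\eta_1\sigma_{\min}+O(\sigma_{\min}^2)$ (Theorem 3).
3. On functions with $L$-Lipschitz gradient, $\kappa_s$ may be replaced with $(1+\sigma_{\min})^2/(\eta_1\sigma_{\min})$. If $L\ge4(1+\sigma_{\min})$, the resulting bound is attained up to an additive constant (Theorem 4).
4. A nonincreasing sequence of safeguards guarantees termination if and only if it is not summable (Theorem 5).

Item 1 rests on a result that does not depend on the algorithm. For $\chi\in(0,1)$, call $x\to y$ a *$\chi$-descent step* if

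$$f(x)-f(y)\ge\chi\,\|\nabla f(x)\|\,\|y-x\|. \tag{3}$$

On a strictly convex quadratic, a sequence of such steps multiplies the distance to the minimizer by at most $\chi^{1-n}$, whatever the condition number. This constant is optimal for all $n$ and $\chi$ (Theorem 1).

Norms are Euclidean, $[x]_i$ is the $i$th component of $x$, $e_i$ is the $i$th coordinate vector, and $\mathrm e=\exp(1)$.

## 2 Background and Assumptions

### 2.1 Assumptions

We use two problem classes, with fixed $L,\Delta,R>0$.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.*

**Assumption 2.** *We have $f(x)=\frac12(x-x_*)^TA(x-x_*)$ with $0\prec A\preceq LI$, and $\|x_0-x_*\|\le R$.*

In proofs we take $x_*=0$. The next assumption fixes choices that Algorithm 3.1 leaves open. Only the lower bounds use it.

**Assumption 3.** *The tolerance is $\omega_k=1/\sigma_k$. Whenever $\rho_k\ge\eta_1$, $\sigma_{k+1}$ is the left endpoint of its interval in (4).*

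### 2.2 Background on regularization and inexact descent

Condition (2) appears in the trust-region analysis of Carter (1991), and the regularization framework is that of Birgin, Gardenghi, Martínez, Santos, and Toint (2017). Bellavia, Gurioli, Morini, and Toint (2019) also tie the tolerance to $1/\sigma_k$, but cap it by a constant. We return to this in Section 5. Cartis, Gould, and Toint (2010) show that the order $\epsilon^{-2}$ is essentially sharp for steepest descent. Theorem 4 borrows their device of interpolating a function through prescribed iterates.

For relative errors below one, de Klerk, Glineur, and Taylor (2017) give tight rates in terms of the condition number. Vernimmen and Glineur (2025) bound the gradient norm on convex functions in terms of the initial gap. Vasin and Gasnikov (2026) use strongly convex quadratics to limit acceleration. Those bounds do not describe the dependence on the dimension or on a safeguard.

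Inequality (3) is the main strong descent condition of Absil, Mahony, and Andrews (2005). The closest work on trajectories is that of Gupta, Balakrishnan, and Ramdas (2021). They show that exact gradient paths on quadratics have worst-case length of order $\sqrt n\,R$. As in their lower bound, we use widely separated eigenvalues to activate one coordinate at a time. We know of no earlier version of Theorem 1.

## 3 Complete Algorithm

Algorithm 3.1 restates the method of Bonniot de Ruisselet and Orban (2019), with one gradient request per iteration.

**Algorithm 3.1** Regularization with tolerance at most $1/\sigma_k$

**Require:** $x_0$, $\epsilon>0$, $0<\sigma_{\min}\le\sigma_0$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2<\gamma_3$.

For $k=0,1,\dots$:

1. Select $\omega_k\in(0,1/\sigma_k]$ and obtain $g_k$ satisfying (2) at $x_k$. Stop if $(1+\omega_k)\|g_k\|\le\epsilon$.
2. Put $s_k=-g_k/\sigma_k$ and $\rho_k=\big(f(x_k)-f(x_k+s_k)\big)/\big(\sigma_k\|s_k\|^2\big)$.
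3. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. If not, $x_{k+1}=x_k$.
4. Select
$$\sigma_{k+1}\in\begin{cases}[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}\tag{4}$$

Because $\|\nabla f(x_k)\|\le(1+\omega_k)\|g_k\|$, the method cannot stop while $\|\nabla f(x_k)\|>\epsilon$.

If $\nabla f$ is $L$-Lipschitz, then $\rho_k\ge1-(1+L/2)/\sigma_k$. As in Bonniot de Ruisselet and Orban (2019, Lemmas 1 and 2), it follows that

$$\sigma_0\gamma_1^{m}\gamma_2^{k-m}\le\sigma_k\le\sigma_{\max}:=\max\Big[\sigma_0,\frac{\gamma_3(1+L/2)}{1-\eta_2}\Big] \tag{5}$$

when $m$ of the first $k$ iterations are successful. Thus $k=O(m+1)$ uniformly in $\sigma_{\min}$, and we count successful iterations only.

Under Assumption 3, let $N(\epsilon)$ be the supremum of that count over all dimensions, all problems satisfying Assumption 1, and all answers satisfying (2). Define $Q_n(\epsilon)$ likewise for Assumption 2 in dimension $n$. In our examples $f$ decreases strictly at each iteration. No point is queried twice, so the answers come from a single function $g(x,\omega)$.

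## 4 Convergence and Complexity Analysis

In this section, $\sigma$ stands for $\sigma_{\min}$. We define

$$\eta=\max(\eta_1,1-\sigma^{-2}),\qquad \nu=\big(1+(2\eta-1)\sigma^2\big)^{-1/2},$$

$$\chi_-=\frac{\eta_1\sigma}{1+\sigma},\qquad \chi_+=\eta\sigma\nu,\qquad \kappa_*=\frac{(1+\sigma)^2}{\eta_1\sigma}.$$

From $\eta\sigma^2\le1+(2\eta-1)\sigma^2<(1+\sigma)^2$ we get $\chi_+^2\le\eta<1$ and $\nu>1/(1+\sigma)$. As $\sigma\to0$,

$$\nu=1+O(\sigma^2),\qquad \chi_\pm=\eta_1\sigma\,(1+O(\sigma)). \tag{6}$$

Since $\sigma_{\max}>1$ does not depend on $\sigma$, the condition $\sigma\sigma_{\max}\le1$ holds for all small safeguards. It implies $\sigma<1$ and $\eta=\eta_1$.

### 4.1 Accepted steps

We begin with what every successful step must satisfy.

**Lemma 1.** *Let $\nabla f$ be $L$-Lipschitz.*

*(a) Every successful step is a $\chi_-$-descent step.*

*(b) If $f$ is convex, it is also a $\chi_L$-descent step, where $\chi_L=\chi_+/(1+L/(2\eta_1\sigma))$.*

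*(c) Suppose that $\sigma\sigma_{\max}\le1$, $f\ge0$, and $\|\nabla f(x_k)\|\ge\psi(f(x_k))$ for all $k$, with $\psi\ge0$ nondecreasing. Then the number of successful iterations is at most*
$$\kappa_*\int_0^{f(x_0)}\frac{d\phi}{\max(\epsilon,\psi(\phi))^2}.$$

*Proof.* Let $k$ be successful and put $\delta_k=f(x_k)-f(x_{k+1})$. The failed stopping test, (2), and $\sigma_k\omega_k\le1$ give

$$\|s_k\|\ge\frac{\max(\epsilon,\|\nabla f(x_k)\|)}{1+\sigma_k},\qquad \delta_k\ge\eta_1\sigma_k\|s_k\|^2. \tag{7}$$

This proves (a).

For (b), put $\xi=\nabla f(x_k)^Tg_k/\|g_k\|^2$. Convexity gives $\xi\ge\rho_k\ge\eta_1$. Squaring (2) gives
$$0<\|\nabla f(x_k)\|^2\le(\sigma^{-2}-1+2\xi)\|g_k\|^2.$$
The cosine of the angle between $g_k$ and $\nabla f(x_k)$ is therefore at least $\xi(\sigma^{-2}-1+2\xi)^{-1/2}$. The derivative of this expression has the sign of $\xi-(1-\sigma^{-2})$. Its minimum over $\xi\ge\eta_1$ is thus attained at $\eta$, and equals $\chi_+$. Hence
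$$\chi_+\|\nabla f(x_k)\|\|s_k\|\le-\nabla f(x_k)^Ts_k\le\delta_k+\tfrac12L\|s_k\|^2\le\Big(1+\frac{L}{2\eta_1\sigma}\Big)\delta_k.$$

For (c), we have $\sigma_k\in[\sigma,1/\sigma]$, so $(1+\sigma_k)^2/(\eta_1\sigma_k)\le\kappa_*$. By (7), $\kappa_*\delta_k\ge\max(\epsilon,\psi(f(x_k)))^2$. As $\psi$ is nondecreasing, the interval $[f(x_{k+1}),f(x_k)]$ contributes at least one to the stated bound. □

The next two lemmas describe steps that the errors can impose.

**Lemma 2.** *Let Assumption 3 hold, $f$ be convex, and $\sigma_k=\sigma$. Suppose that*
$$\|s\|\ge\nu\max(\epsilon,\|\nabla f(x_k)\|),\qquad f(x_k)-f(x_k+s)\ge\eta\sigma\|s\|^2.$$
*Then $g_k=-\sigma s$ satisfies (2). With this answer the method does not stop, $x_{k+1}=x_k+s$, and $\sigma_{k+1}=\sigma$.*

*Proof.* By convexity, $\nabla f(x_k)^Ts\le-\eta\sigma\|s\|^2$. Hence
$$\|g_k-\nabla f(x_k)\|^2\le(\sigma^2-2\eta\sigma^2+\nu^{-2})\|s\|^2=\|s\|^2=\omega_k^2\|g_k\|^2.$$
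Moreover, $(1+\omega_k)\|g_k\|=(1+\sigma)\|s\|>\epsilon$ and $\rho_k\ge\eta\ge\eta_1$. □

Let $k_0=\lceil\log(\sigma_0/\sigma)/|\log\gamma_1|\rceil$.

**Lemma 3.** *Let Assumption 3 hold and $f(x)=\frac12x^TAx$, with $0\prec A\preceq(1-\eta_2)\sigma I$. If $\|A\hat x\|>\epsilon$, there is $x_0$ with $\|x_0\|\le(1-\|A\|/\sigma)^{-k_0}\|\hat x\|$ from which exact gradients lead to $x_{k_0}=\hat x$ and $\sigma_{k_0}=\sigma$.*

*Proof.* Exact gradients give $\rho_k\ge1-\|A\|/(2\sigma)\ge\eta_2$, so $\sigma_k=\max(\sigma,\gamma_1^k\sigma_0)$. Take $x_0=\prod_{k<k_0}(I-A/\sigma_k)^{-1}\hat x$. The matrices $I-A/\sigma_k$ commute with $A$ and have spectrum in $[1-\|A\|/\sigma,1]$. This bounds $\|x_0\|$. It also shows that $\|Ax_k\|\ge\|A\hat x\|>\epsilon$ for $k\le k_0$, so the method does not stop. □

### 4.2 Strong descent on quadratics

The distance to the minimizer can increase along $\chi$-descent steps. We replace it with the minimum of $n$ norms, one for each way of splitting the spectrum into large and small eigenvalues.

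**Lemma 4.** *Let $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let $\chi=\cos\theta$ and $\tau=\tan\theta$, with $0<\theta<\pi/2$. There is a function $V$ such that:*

*(a) $\chi^{n-1}\|x\|\le V(x)\le\|x\|$ for all $x$;*

*(b) $V(y)\le V(x)$ for every $\chi$-descent step $x\to y$;*

*(c) if $V(x)\le\chi^{n-1}D$, then $2f(x)\le\lambda_nD^2$ or $2\tau f(x)\le D\|\nabla f(x)\|$.*

*Proof.* Take $A$ diagonal. For $\alpha,\beta\ge0$, let
$$\Phi(\alpha,\beta)=\max_{\theta\le\varphi\le\pi/2}(\alpha\sin\varphi+\beta\cos\varphi)=\begin{cases}\chi(\tau\alpha+\beta)&\text{if }\alpha\le\tau\beta,\\ \sqrt{\alpha^2+\beta^2}&\text{if }\alpha\ge\tau\beta.\end{cases}$$
Then
$$\chi\max\big(\tau\alpha+\beta,\sqrt{\alpha^2+\beta^2}\big)\le\Phi(\alpha,\beta)\le\sqrt{\alpha^2+\beta^2}. \tag{8}$$
For $1\le j\le n$, define
$$\alpha_j(x)=\Big(\sum_{i\le j}\frac{\lambda_i}{\lambda_j}[x]_i^2\Big)^{1/2},\quad \beta_j(x)=\Big(\sum_{i>j}[x]_i^2\Big)^{1/2},\quad V_j=\chi^{j-1}\Phi(\alpha_j,\beta_j),$$
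and let $V=\min_jV_j$. We have $\alpha_j^2+\beta_j^2\ge\|x\|^2$, with equality for $j=1$. Also $V_n=\chi^{n-1}\alpha_n$. Together with (8), this proves (a).

Fix $x$, and let $j$ be the largest index with $V_j(x)=V(x)$. If $j=n$, both (b) and (c) follow from $V_n=\chi^{n-1}\sqrt{2f/\lambda_n}$.

Suppose that $j<n$. Multiplying $f$ by a positive constant changes none of the claims, so we take $\lambda_j=1$. Write $\lambda=\lambda_{j+1}\le1$, $\alpha=\alpha_j(x)$ and $\beta=\beta_j(x)$. By (8),
$$\chi^j(\tau\alpha+\beta)\le V_j(x)<V_{j+1}(x)\le\chi^j\sqrt{\alpha^2/\lambda+\beta^2}.$$
Thus $\alpha>0$, and squaring yields
$$\lambda\tau(\tau\alpha+2\beta)<\alpha. \tag{9}$$
Since $\lambda_i\ge1$ for $i\le j$ and $\lambda_i\le\lambda$ for $i>j$, we obtain
$$\|\nabla f(x)\|\ge\alpha,\qquad 2f(x)\le\alpha^2+\lambda\beta^2\le\alpha\Big(\alpha+\frac{\beta}{2\tau}\Big). \tag{10}$$
Therefore $2\tau f(x)/\|\nabla f(x)\|\le\tau\alpha+\beta\le\chi^{-j}V(x)$, which proves (c).

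It remains to show that $V_j(y)\le V_j(x)$. Replacing all components of $x$ and $y$ with their absolute values preserves $f$, $\|\nabla f\|$ and every $V_i$, and does not lengthen the step. We may thus assume $x,y\ge0$ componentwise.

Let $s=y-x$ and $u=\nabla f(x)/\|\nabla f(x)\|\ge0$. Convexity and (3) give $u^Ts\le-\chi\|s\|$. The component of $s$ orthogonal to $u$ therefore has norm at most $\|s\|\sin\theta$. For $z\ge0$ we have $(z^Tu)(u^Ts)\le0$, and so
$$z^Ts\le\|z\|\,\|s\|\sin\theta\qquad\text{for all }z\ge0. \tag{11}$$

Write $\alpha'=\alpha_j(y)$ and $\beta'=\beta_j(y)$. For $\mu\ge\lambda$,
$$\begin{aligned}\alpha'^2+\mu\beta'^2-\alpha^2-\mu\beta^2&=2\big(f(y)-f(x)\big)+\sum_{i>j}(\mu-\lambda_i)[x+y]_i[s]_i\\&\le-2\chi\alpha\|s\|+\mu(\beta+\beta')\|s\|\sin\theta,\end{aligned}$$
by (3), (10) and (11). Consequently,
$$\alpha'^2+\mu\beta'^2\le\alpha^2+\mu\beta^2\quad\text{if}\quad\mu\ge\lambda\ \text{ and }\ \mu\tau(\beta+\beta')\le2\alpha. \tag{12}$$
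We distinguish three cases.

*Case 1: $\beta'\le\beta$ and $\alpha\ge\tau\beta$.* Taking $\mu=1$ in (12) gives
$$\Phi(\alpha',\beta')\le\sqrt{\alpha'^2+\beta'^2}\le\sqrt{\alpha^2+\beta^2}=\Phi(\alpha,\beta).$$

*Case 2: $\beta'\le\beta$ and $\alpha<\tau\beta$.* By (9), the value $\mu=\alpha/(\tau\beta)<1$ is allowed in (12). For $\theta\le\varphi\le\pi/2$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}(\alpha'\sin\varphi+\beta'\cos\varphi)^2&\le(\mu\sin^2\varphi+\cos^2\varphi)(\alpha'^2/\mu+\beta'^2)\\&\le(\mu\sin^2\theta+\cos^2\theta)(\alpha^2/\mu+\beta^2)\\&=\chi^2(\tau\alpha+\beta)^2=\Phi(\alpha,\beta)^2.\end{aligned}$$

*Case 3: $\beta'>\beta$.* Apply (11) to the unit vector $z=(0,\dots,0,[y]_{j+1},\dots,[y]_n)/\beta'$. With (3) and (10), this gives
$$\beta'=z^Tx+z^Ts\le\beta+\|s\|\sin\theta\le\beta+\frac{\tau f(x)}{\|\nabla f(x)\|}\le\frac54\beta+\frac12\tau\alpha.$$
Hence $\beta+\beta'\le2(\tau\alpha+2\beta)$. By (9), $\mu=2\alpha/(\tau(\beta+\beta'))$ is then at least $\lambda$, and (12) yields
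$$2\alpha(\alpha'-\alpha)\le\alpha'^2-\alpha^2\le\frac{2\alpha}{\tau}(\beta-\beta').$$
Thus $0<\beta'-\beta\le\tau(\alpha-\alpha')$. For $\theta\le\varphi\le\pi/2$, it follows that
$$(\alpha'-\alpha)\sin\varphi+(\beta'-\beta)\cos\varphi\le(\alpha-\alpha')(\tau\cos\varphi-\sin\varphi)\le0.$$

In each case, $V(y)\le V_j(y)\le V_j(x)=V(x)$. □

The matching example follows $n-1$ segments, each of which multiplies the distance to the minimizer by nearly $1/\chi$. Its scaling is chosen for later use in Theorem 2.

**Lemma 5.** *Let $n\ge2$, $0<\chi<\hat\chi<1$, $\hat R>0$ and $\zeta>0$, and put $D=\hat\chi^{1-n}\hat R$. There exist $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1\ge\dots\ge\lambda_n=\sqrt{\mathrm e}/D$, a path of finite length, and $\delta_0>0$ such that:*

*(a) the path starts at a point of norm $\hat R$, and $\|Bx\|>1$ along it;*

*(b) its endpoint $z$ satisfies $\|Bz-\sqrt{\mathrm e}\,e_n\|\le\zeta$;*

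*(c) if $x$ is on the path and $y$ is the first subsequent point at distance $\delta\le\delta_0$ from $x$, then $x\to y$ is a $\chi$-descent step for $F(x)=\frac12x^TBx$.*

*Proof.* Put $p_n=De_n$ and, for $j=n-1,\dots,1$,
$$p_j=\hat\chi^2p_{j+1}+\hat\chi\sqrt{1-\hat\chi^2}\,\|p_{j+1}\|\,e_j.$$
The first $j-1$ components of $p_j$ vanish, and the $j$th is positive. Direct calculation shows that $\|p_j\|=\hat\chi\|p_{j+1}\|$, and that the angle between $p_{j+1}-p_j$ and $-e_j$ has cosine $\hat\chi$. In particular, $\|p_1\|=\hat R$.

For large $M$, set $\lambda_j=M^{2(n-j)}\lambda_n$ and $z_1=p_1$. From $z_j$, with $j<n$, move in the direction $p_{j+1}-p_j$ until the $j$th component equals $1/M$. Then follow $\dot x=-Bx$ for time $M/\lambda_j$, and call the resulting point $z_{j+1}$.

This arc of the flow multiplies components $i\le j$ by at most $\mathrm e^{-M}$, and components $i>j$ by factors in $[\mathrm e^{-1/M},1]$. By induction on $j$, the path stays bounded and $z_j\to p_j$ as $M\to\infty$. From $z_j$ onward, components $i<j$ lie in $[0,\mathrm e^{-M}]$, so their contribution to $Bx$ tends to zero. In particular $Bz_n\to\sqrt{\mathrm e}\,e_n$, which gives (b).

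On the $j$th segment, $[Bx]_j\ge M\lambda_{j+1}$, while $[Bx]_i=O(\lambda_{j+1})$ for $i>j$. Thus $\|Bx\|\to\infty$ and $Bx/\|Bx\|\to e_j$, uniformly on the segment. On the $j$th arc, $[Bx]_{j+1}$ tends uniformly to $\infty$ if $j+1<n$, and to $\sqrt{\mathrm e}$ if $j+1=n$. This gives (a).

Fix $\chi'\in(\chi,\hat\chi)$. For large $M$, the cosine of the angle between the tangent and $-Bx$ is at least $\chi'$ on every segment. It equals one on every arc. The part of the path from $x$ to $y$ in (c) has length at least $\delta$ and stays within distance $\delta$ of $x$. Integrating along it and using (a),
$$F(x)-F(y)\ge\chi'(\|Bx\|-\lambda_1\delta)\,\delta\ge\chi'(1-\lambda_1\delta)\|Bx\|\,\delta.$$
We take $\delta_0=(1-\chi/\chi')/\lambda_1$. □

The two lemmas determine the worst drift exactly.

**Theorem 1.** *Let $\chi\in(0,1)$, and let $f$ be a strictly convex quadratic on $\mathbb R^n$ with minimizer $x_*$. Every sequence of $\chi$-descent steps satisfies*
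$$\|x_k-x_*\|\le\chi^{1-n}\,\|x_0-x_*\|\qquad(k\ge0).$$
*For each $n$ and $\chi$, no smaller constant is valid for all such $f$ and all such sequences.*

*Proof.* Lemma 4 gives $\chi^{n-1}\|x_k\|\le V(x_k)\le V(x_0)\le\|x_0\|$. Optimality is trivial for $n=1$. For $n\ge2$, walk along the path of Lemma 5 with steps of a small constant length $\delta$, as in part (c). Each step uses an arc of length at least $\delta$, so finitely many steps bring us within $\delta$ of $z$. By part (b), $\|z\|\ge(1-\zeta/\sqrt{\mathrm e})\hat\chi^{1-n}\hat R$. Now let $\delta\to0$, $\zeta\to0$ and $\hat\chi\downarrow\chi$. □

This result transfers to Algorithm 3.1 for every value of the safeguard.

**Corollary 1.** *Let $n\ge2$ and $\sigma_{\min}>0$. Let $\Gamma_n$ be the supremum of $\|x_k-x_*\|/R$ over all $\epsilon$, all $k$, and all runs under Assumptions 2 and 3. Then*
$$\chi_+^{1-n}\le\Gamma_n\le\max(\chi_-,\chi_L)^{1-n}.$$

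*Proof.* The upper bound follows from Lemma 1 and Theorem 1.

For the lower bound, apply Lemma 5 with $\chi=\chi_+$ and $\hat R<R$, and let $f=\epsilon F$. For small $\epsilon$ we have $\epsilon\lambda_1\le L$. Lemma 3 then brings the method from some $x_0$ with $\|x_0\|\le R$ to the start of the path, with $\sigma_k=\sigma$.

Walk along the path as in Lemma 5(c), using the step lengths
$$\|s\|=\nu\|\nabla f(x)\|=\nu\epsilon\|Bx\|.$$
They lie in $(\nu\epsilon,\delta_0]$ for small $\epsilon$. Each step decreases $f$ by at least $\chi_+\|\nabla f(x)\|\|s\|=\eta\sigma\|s\|^2$, so Lemma 2 applies. The run comes within $O(\epsilon)$ of $z$. Let $\epsilon\to0$, and then $\zeta\to0$, $\hat\chi\downarrow\chi_+$ and $\hat R\uparrow R$. □

For fixed $n$, the ratio of the two bounds tends to one as $\sigma_{\min}\to0$, and also as $L\to0$. If $\sigma_{\min}^2\ge1/(1-\eta_1)$, then $\chi_+=\sqrt{1-\sigma_{\min}^{-2}}$. The drift is therefore exponential in $n$ even when all tolerances are small.

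### 4.3 Complexity on quadratics

We can now prove the main complexity result.

**Theorem 2.** *Let $n\ge2$. For every $\sigma_{\min}>0$,*
$$\liminf_{\epsilon\to0}\ \epsilon\,Q_n(\epsilon)\ge\frac{1-\chi_+^2/2}{\nu\sqrt{\mathrm e}}\,\frac{R}{\chi_+^{\,n}}.$$
*If $\sigma_{\min}\sigma_{\max}\le1$, then for every $\epsilon>0$,*
$$\epsilon\,Q_n(\epsilon)\le(1+\sigma_{\min})\Big(\frac1{\sqrt{\mathrm e}}+2\chi_-\Big)\frac{R}{\chi_-^{\,n}}.$$
*For fixed $n$ and $\sigma_{\min}\to0$, both right-hand sides equal $(1+O(\sigma_{\min}))\,R/\big(\sqrt{\mathrm e}\,(\eta_1\sigma_{\min})^n\big)$.*

*Proof.* The last statement follows from (6).

*Upper bound.* Use Lemma 4 with $\chi=\chi_-<\frac12$, so that $\tau\ge1$ and $1/\tau\le2\chi_-$. Put $D=\chi_-^{1-n}R$ and $\phi_*=\lambda_nD^2/2$. All iterates satisfy $V(x_k)\le R$. By Lemma 4(c) and the inequality $\|\nabla f\|^2\ge2\lambda_nf$, we may apply Lemma 1(c) with the nondecreasing function
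$$\psi(\phi)=\begin{cases}\sqrt{2\lambda_n\phi}&\text{if }\phi\le\phi_*,\\ 2\tau\phi/D&\text{if }\phi>\phi_*.\end{cases}$$
With $\xi=\lambda_nD/\epsilon$,
$$\int_0^{\phi_*}\frac{d\phi}{\max(\epsilon^2,2\lambda_n\phi)}=\frac D\epsilon\cdot\begin{cases}\xi/2&\text{if }\xi\le1,\\ (1+2\log\xi)/(2\xi)&\text{if }\xi\ge1.\end{cases}$$
This is largest at $\xi=\sqrt{\mathrm e}$, where it equals $D/(\sqrt{\mathrm e}\,\epsilon)$. The rest of the integral is at most
$$\int_0^\infty\frac{d\phi}{\max(\epsilon,2\tau\phi/D)^2}=\frac{D}{\tau\epsilon}.$$
The bound follows from $\kappa_*D=(1+\sigma)R/\chi_-^n$.

*Lower bound.* Take the run in the proof of Corollary 1, with $7\zeta\le\hat\chi-\chi_+$. All parameters of Lemma 5 are fixed before $\epsilon$ is taken small. We continue the run with a slow zigzag along the last axis.

Write $Bx=\xi e_n+w$ with $w\perp e_n$, and put $\phi=\lambda_nx^TBx$. Then
$$\xi^2\le\phi\le\|Bx\|^2=\xi^2+\|w\|^2. \tag{13}$$
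At the end of the walk, $\|Bx-\sqrt{\mathrm e}\,e_n\|\le2\zeta$. We proceed as long as $\phi\ge\hat\chi^2$, and maintain
$$\xi>0,\qquad\|w\|\le3\zeta,\qquad\phi\le4. \tag{14}$$
These conditions hold initially, because $\zeta<1/7$.

Let $\delta=\nu\epsilon\max(1,\|Bx\|)\le3\nu\epsilon$, and consider the steps
$$s(\varphi)=\delta\,(-\cos\varphi\;e_n\pm\sin\varphi\;e_1),\qquad0\le\varphi\le\pi,$$
with the sign chosen so that $[s]_1[x]_1\le0$. The step $s(\pi)$ increases $f$, whereas $s(0)$ decreases it by $\epsilon\delta(\xi-\lambda_n\delta/2)$.

By (13) and (14), $\xi\ge\sqrt\phi-3\zeta$ and $\|Bx\|\le\sqrt\phi+3\zeta$. Also $\sqrt\phi\ge\hat\chi\max(1,\sqrt\phi)$. Hence, for small $\epsilon$,
$$\xi-\tfrac12\lambda_n\delta-\chi_+\max(1,\|Bx\|)\ge\hat\chi-\chi_+-6\zeta-\tfrac12\lambda_n\delta>0.$$
Since $\epsilon\delta\chi_+\max(1,\|Bx\|)=\eta\sigma\delta^2$, continuity provides a step $s(\varphi)$ that decreases $f$ by exactly $\eta\sigma\delta^2$. Lemma 2 imposes that step.

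During the zigzag, $|[x]_1|$ never exceeds the larger of its initial value and $3\nu\epsilon$, and components $2,\dots,n-1$ do not change. Thus $\|w\|\le2\zeta+3\nu\epsilon\lambda_1\le3\zeta$. The new value of $\xi$ is at least $\hat\chi-3\zeta-\lambda_n\delta>0$, and $\phi$ decreases. So (14) persists.

Because $\phi=2\lambda_nf/\epsilon$, each step lowers $\phi$ by
$$2\lambda_n\chi_+\nu\epsilon\max(1,\|Bx\|^2)\le\mu\max(1,\phi),\qquad\mu:=2\lambda_n\chi_+\nu(1+9\zeta^2)\,\epsilon.$$
It therefore covers at most $\mu/(1-\mu)$ of the measure $d\phi/\max(1,\phi)$. The number of steps is at least
$$\frac{1-\mu}{\mu}\int_{\hat\chi^2}^{(\sqrt{\mathrm e}-2\zeta)^2}\frac{d\phi}{\max(1,\phi)}.$$
Multiply by $\epsilon$ and let $\epsilon\to0$. Then let $\zeta\to0$, $\hat\chi\downarrow\chi_+$ and $\hat R\uparrow R$. The integral tends to $2-\chi_+^2$, and $\lambda_n$ tends to $\sqrt{\mathrm e}\,\chi_+^{n-1}/R$. This gives the claim. □

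By (13), the true gradient in this run has norm greater than $\epsilon$ as long as $\phi>1$. At least half of the lower bound would thus remain under an exact stopping test.

When the dimension may grow with $1/\epsilon$, the safeguard affects the exponent itself.

**Theorem 3.** *Let $\sigma_{\min}\sigma_{\max}\le1$. There is $C>0$, independent of $\epsilon$, such that for all sufficiently small $\epsilon$,*
$$C\,\Big(\frac1\epsilon\Big)^{2-\frac{4\chi_+}{1+2\chi_+}}\le\ \sup_nQ_n(\epsilon)\ \le\frac{\kappa_*}{L}\Big(\frac{LR}{\epsilon}\Big)^{2-\frac{4\chi_-}{1+4\chi_-}}.$$
*Both exponents equal $2-4\eta_1\sigma_{\min}+O(\sigma_{\min}^2)$ as $\sigma_{\min}\to0$.*

*Proof.* The expansion follows from (6).

*Upper bound.* Consider a $\chi$-descent step from $x\ne0$ to $y=x+s$. Let $\varphi$ be the angle between $x$ and $\nabla f(x)$, so that $\|x\|\cos\varphi=2f(x)/\|\nabla f(x)\|$. Put $\xi=\|s\|/(\|x\|\cos\varphi)$. By (3),
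$$f(y)\le(1-2\chi\xi)f(x)\le\mathrm e^{-2\chi\xi}f(x).$$
Since $\nabla f(x)^Ts\le0$, we have $x^Ts\le\|x\|\|s\|\sin\varphi$. Therefore
$$\frac{\|y\|^2}{\|x\|^2}\le1+\xi\sin2\varphi+\xi^2\cos^2\varphi\le1+\frac{\xi^2}2+\xi\sqrt{1+\frac{\xi^2}4}\le1+\xi+\frac{\xi^2}2+\frac{\xi^3}8\le\mathrm e^{\xi}.$$
Hence $\|x\|^{4\chi}f(x)$ does not increase.

Take $\chi=\chi_-$, $\bar\phi=LR^2/2$ and $\alpha=1+1/(4\chi_-)$. From $\|\nabla f(x)\|\|x\|\ge2f(x)$, we see that Lemma 1(c) applies with $\psi(\phi)=LR(\phi/\bar\phi)^\alpha$. The integral there is at most $2\phi_\epsilon/\epsilon^2$, where $\phi_\epsilon=\bar\phi\,(\epsilon/(LR))^{1/\alpha}$ solves $\psi(\phi_\epsilon)=\epsilon$. This is the stated bound.

*Lower bound.* Put
$$\xi=1-\chi_+,\quad \mu=\xi^2+\chi_+^2<1,\quad \delta=\nu\mu^{-3/4},\quad \Lambda=\min\big(L,(1-\eta_2)\sigma,1/\delta\big).$$
We first work in $L^2(0,\Lambda)$, where $A$ is multiplication by $\lambda$ and $f(p)=\frac12\langle p,Ap\rangle$. Define the polynomials
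$$p_k(\lambda)=\beta_k(1-\delta\lambda)^k,\qquad \beta_1>0,\quad\beta_{k+1}=(1+\xi/k)\beta_k.$$
Then $\beta_k/k^\xi$ has a positive limit. After the substitution $\lambda\mapsto\lambda/k$, dominated convergence gives
$$\langle p_k,A^jp_k\rangle\sim\beta_k^2\,j!\,(2\delta k)^{-j-1}\qquad(k\to\infty).$$
The steps are $s_k=p_{k+1}-p_k=(\xi/k)p_k-(1+\xi/k)\delta Ap_k$. After division by $\|p_k\|^2/k^2$, the four quantities
$$\|Ap_k\|^2,\qquad\|s_k\|^2,\qquad-\langle Ap_k,s_k\rangle,\qquad\langle s_k,As_k\rangle$$
thus converge to $1/(2\delta^2)$, $\mu/2$, $\chi_+/(2\delta)$ and $0$, respectively. Consequently,
$$\frac{\|s_k\|}{\|Ap_k\|}\to\nu\mu^{-1/4}>\nu,\qquad\frac{f(p_k)-f(p_{k+1})}{\sigma\|s_k\|^2}\to\eta\mu^{-1/4}>\eta.$$
The two ratios exceed $\nu$ and $\eta$ for all $k\ge k_1$, where $k_1$ does not depend on $\beta_1$. Choose $\beta_1$ so that $\|p_{k_1}\|=\eta_2^{k_0}R$. For some $C_1>0$, we then have $\|Ap_k\|\ge C_1k^{-1/2-\chi_+}$ for all $k\ge k_1$.

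Let $K$ be the largest integer with $C_1K^{-1/2-\chi_+}>\epsilon$. For $k\le K$, the norms and function values in the two ratios involve only integrals of polynomials of degree at most $2K+3$. The same is true of $\|p_{k_1}\|$. Gauss–Legendre quadrature with $n=K+2$ nodes $\lambda_i\in(0,\Lambda)$ and weights $\pi_i>0$ computes these integrals exactly.

Replace $A$ with $\operatorname{diag}(\lambda_i)$, and $p_k$ with the vector $(\sqrt{\pi_i}\,p_k(\lambda_i))_i$. Lemma 3 leads the method to $p_{k_1}$ from a point of norm at most $R$. Lemma 2 then imposes the steps $s_{k_1},\dots,s_K$. Since $K$ is of order $\epsilon^{-2/(1+2\chi_+)}$, the bound follows. □

### 4.4 Complexity on general objectives

The following result identifies the best replacement for $\kappa_s$.

**Theorem 4.** *Let $\sigma_{\min}\sigma_{\max}\le1$. There is $C$, independent of $\epsilon$ and $\Delta$, such that*
$$\frac{\Delta}{\eta_1\sigma_{\min}\nu^2\,\epsilon^2}-C\le N(\epsilon)\le\kappa_*\frac{\Delta}{\epsilon^2}.$$
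*If also $L\ge4(1+\sigma_{\min})$, then $N(\epsilon)\ge\kappa_*\Delta/\epsilon^2-C$, with examples in dimension one.*

*Proof.* The upper bound is Lemma 1(c) applied to $f-\inf f$, with $\psi=0$.

Suppose that $L\ge4(1+\sigma)$. Fix $\hat\epsilon>\epsilon$ and an integer $m\ge0$, and put
$$\delta=\frac{\hat\epsilon}{1+\sigma},\qquad\lambda=4(1+\sigma-\eta_1\sigma)\le L.$$
Define $f$ on $\mathbb R$, up to a constant, by the $L$-Lipschitz derivative
$$f'(x)=\begin{cases}-\hat\epsilon&\text{if }x\le0,\\ -\hat\epsilon+\lambda\operatorname{dist}(x,\delta\mathbb Z)&\text{if }0\le x\le m\delta,\\ \min\big(0,-\hat\epsilon+L(x-m\delta)\big)&\text{if }x\ge m\delta.\end{cases}$$
Choose $x_0\le0$ so that $k_0$ exact gradient steps, each with $\rho_k=1$, lead to $0$. Then $\sigma_{k_0}=\sigma$.

At the points $0,\delta,\dots,(m-1)\delta$, answer $g=-\sigma\delta$. Condition (2) holds because $|g+\hat\epsilon|=\delta=|g|/\sigma$. The step is $\delta$, and it decreases $f$ by
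$$\hat\epsilon\delta-\tfrac14\lambda\delta^2=\eta_1\sigma\delta^2=\hat\epsilon^2/\kappa_*.$$
These $m$ iterations are successful and keep $\sigma_k=\sigma$. Moreover,
$$f(x_0)-\inf f\le\hat\epsilon^2\Big(\frac m{\kappa_*}+\frac{k_0}\sigma+1+\frac1{2L}\Big).$$
Take the largest $m$ for which the right-hand side is at most $\Delta$, and let $\hat\epsilon\downarrow\epsilon$. If there is no such $m$, the bound is trivial for a suitable $C$.

For arbitrary $L$, use the same function with $\lambda=0$ and $\delta=\chi_+\nu\hat\epsilon$. Regard it as a convex function on $\mathbb R^2$ that ignores the second variable. A step of length $\nu\hat\epsilon$ with first component $\delta$ decreases it by $\eta_1\sigma\nu^2\hat\epsilon^2$. Lemma 2 imposes $m$ such steps, and we conclude as before. □

## 5 Consequences for Implementation

One might hope to remove the safeguard, or to let it decay. Suppose that $\sigma_{\min}$ in (4) is replaced with $\underline\sigma_{k+1}$, where $\sigma_0\ge\underline\sigma_0\ge\underline\sigma_1\ge\dots\ge0$. Then $\sigma_k\ge\underline\sigma_k$ for all $k$, and (5) and (7) remain valid.

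**Theorem 5.** *If $\sum_k\underline\sigma_k=\infty$, the modified method stops for every $\epsilon>0$ under Assumption 1. If $\sum_k\underline\sigma_k<\infty$ and Assumption 3 holds, then for $f(x)=x^2$, every $x_0\ne0$ and every sufficiently small $\epsilon$, there are answers satisfying (2) for which it never stops.*

*Proof.* Suppose that the series diverges and the method never stops. By (5), there is an integer $C$ such that the $i$th successful iteration has index at most $Ci$, for all $i\ge1$. By (7), that iteration decreases $f$ by at least $\eta_1\underline\sigma_{Ci}\,\epsilon^2/(1+\sigma_{\max})^2$. Monotonicity gives $\sum_i\underline\sigma_{Ci}=\infty$, which contradicts Assumption 1.

Now let the series converge and $f(x)=x^2$. If $\sigma_k\ne1$, answer $g_k=2\sigma_kx_k/(1+\sigma_k)$. Then (2) holds with equality, and
$$\rho_k=1,\qquad x_{k+1}=\frac{\sigma_k-1}{\sigma_k+1}\,x_k.$$
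If $\sigma_k=1$, answer $g_k=(1+\xi)x_k$ with $\xi=(1-\eta_2)/(1+\eta_2)$. Then (2) holds, $\rho_k=\eta_2$ and $x_{k+1}=-\xi x_k$.

In both cases $\sigma_{k+1}\le\underline\sigma_{k+1}+\gamma_1\sigma_k$, so $\sum_k\sigma_k<\infty$. The ratios $|x_{k+1}/x_k|$ lie in $(0,1)$ and equal $1-O(\sigma_k)$ for large $k$. Thus $|x_k|$ decreases to a positive limit that does not depend on $\epsilon$. The method cannot stop if $\epsilon$ is less than twice that limit. □

These effects are caused by the errors. Under Assumption 2 with $\omega_k=0$, a successful step from $x$ has
$$\frac1{\sigma_k}<\frac{2\,x^TA^2x}{x^TA^3x}\le\frac{2\,x^TAx}{x^TA^2x},$$
by the Cauchy–Schwarz inequality, and so it does not increase $\|x\|$. The argument of Lemma 1(c), with $\psi(\phi)=2\phi/R$, then bounds the number of successful iterations by $\sigma_{\max}R/(\eta_1\epsilon)$. This involves neither $n$ nor $\sigma_{\min}$.

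The deterioration as $\sigma_{\min}\to0$ also requires unbounded tolerances. Suppose that one additionally imposes $\omega_k\le\bar\omega$, as in Bellavia et al. (2019). Each successful iteration then decreases $f$ by at least $\eta_1\epsilon^2/((1+\bar\omega)^2\sigma_{\max})$, and no safeguard is needed. Bounded tolerances do not, however, remove the dependence on the dimension. The lower bounds in Corollary 1 and Theorem 2 are exponential in $n$ for every $\sigma_{\min}$, including those for which every tolerance is far below one.

Our complexity lower bounds concern Algorithm 3.1 with adversarial errors. They make no claim about other algorithms, or about the random errors in the experiments of Bonniot de Ruisselet and Orban (2019).

## Bibliography

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

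S. Bellavia, G. Gurioli, B. Morini, and Ph. L. Toint. Adaptive regularization algorithms with inexact evaluations for nonconvex optimization. *SIAM Journal on Optimization*, 29(4):2881–2915, 2019.

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163(1):359–368, 2017.

T. Bonniot de Ruisselet and D. Orban. Adaptive regularization with inexact gradients. Cahier du GERAD G-2019-00, GERAD, Montréal, 2019.

R. G. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM Journal on Numerical Analysis*, 28(1):251–265, 1991.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

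E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11:1185–1199, 2017.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021. arXiv:1908.01089.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
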